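# KINK-PRESERVING $C^\infty$-SMOOTHING OF SOLUTION MAPS: SUBANALYTIC LOWER LEVELS AT GENERIC PARAMETERS AND AN EXACT CRITERION FOR SUMS OF NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional, strongly monotone variational inequalities whose nonsmooth convex term depends on weights and on further parameters $\vartheta$. We ask when the solution map can be made infinitely differentiable by adding an arbitrarily small convex $C^1$-function. Such a perturbation only translates the subdifferentials, so it retains sparsity, low rank, and active constraints. For globally subanalytic data, we show that this is possible on any prescribed bounded set of right-hand sides and weights, locally in $\vartheta$ outside a closed set of lower dimension. No constraint qualification is needed, and there is no exceptional set if $\vartheta$ is absent. For sums of norms $\|G_k(\vartheta)x\|$ with analytic matrices of constant rank, we determine the exceptional parameters exactly: smoothing is possible near $\vartheta_0$ if and only if every matrix obtained by stacking some of the $G_k$ has constant rank near $\vartheta_0$.

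**Key words.** bilevel optimization, variational inequality of the second kind, sensitivity analysis, subanalytic function, constant rank condition

**AMS subject classifications.** 49J40, 49J52, 90C31, 32B20

## 1. Introduction and problem statement

This paper is concerned with bilevel problems

$$
\text{(P)}\quad\left\{\begin{aligned}&\min\ J(y,u,\alpha,\vartheta)\\&\text{s.t. }\ y\in\mathbb R^n,\quad (u,\alpha,\vartheta)\in U_{ad}\subset\mathbb R^n\times[0,\infty)^m\times\Theta_0,\\&\qquad\langle A(y,\vartheta),v-y\rangle+f(v,\alpha,\vartheta)-f(y,\alpha,\vartheta)\ge\langle u,v-y\rangle\quad\forall v\in\mathbb R^n,\end{aligned}\right.
$$

where $f(x,\alpha,\vartheta)=f_0(x,\vartheta)+\sum_{k=1}^m\alpha_kf_k(x,\vartheta)$.

**Assumption 1.1** (standing assumptions and notation).

1. $\Theta_0\subset\mathbb R^d$, $d\ge0$, is a box, i.e., a product of nondegenerate compact intervals.
2. $J$ and $A$ are smooth (meaning $C^\infty$), and $A(\cdot,\vartheta)$ is strongly monotone with a modulus $\mu>0$ independent of $\vartheta$.
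3. $f_1,\dots,f_m:\mathbb R^n\times\Theta_0\to\mathbb R$ are convex in $x$ and bounded on bounded sets.
4. Each $f_0(\cdot,\vartheta):\mathbb R^n\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous. Some bounded subset of $\mathbb R^{2n}$ meets the graph of $\partial f_0(\cdot,\vartheta)$ for every $\vartheta$.
5. $\|\cdot\|$ is the Euclidean norm, and $\nabla$, $\nabla^2$, $\partial$ refer to the variable $x$.

The solution map of the lower level is usually not differentiable. One can work with generalized derivatives [3, 23] or regularize the lower level [11, 22]. The usual regularizations round off the kinks of $f$, and with them the exact zeros for which $f$ was chosen. For semialgebraic problems the solution depends smoothly on generic $u$ [7], but the excluded points include those where the sparsity pattern changes. Criteria for a given proximal map to be $C^1$ can be found in [20].

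Christof [5] discovered another option. For $f=\sum\alpha_k\|G_kx\|$ with fixed matrices, adding $\sum\beta_k\|G_kx\|^{1+\gamma}$ with $\beta_k>0$ and $0<\gamma<1$ makes the solution map $C^1$ and keeps every kink. Power regularizers have since produced sparse differentiable top-$k$ operators [21] and finitely smooth sparse projections onto simplices and transport polytopes [18]. Each of these results uses a formula tailored to one family of functions. Combining such formulas is delicate, since sums of smooth convex sets need not be smooth [9]. Dependence on the matrices $G_k$ is left open in [5, Remark 3.4(8)], and the lack of second derivatives is noted in [5, Remark 5.7(7)].

We show that the effect found in [5] is a general property of subanalytic convex problems and holds to infinite order. On a bounded set of data, the only obstruction comes from parameters inside the nonsmooth term, and it is confined to a lower-dimensional set of such parameters (Theorem 3.3). For the sums of norms in [5] with analytic matrices of constant rank, we identify this set exactly (Theorem 3.4).

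The proof borrows several ideas. Distances to the skeleta of a stratification come from Lipschitz equisingularity [14, 15, 16]. Charts with uniform derivative bounds are in the spirit of Yomdin and Gromov; see [1]. Definable regularized distances appear in [10]. Pawłucki [19] makes continuous definable maps finitely differentiable by reparametrizing their domain. Here the new map must itself solve a convex problem with the original kinks.

Section 2 gives two examples, and section 3 states the main results. Section 4 derives smoothness from a geometric structure that we call a resolution. Section 5 constructs resolutions for subanalytic data, and section 6 proves the rank criterion. Section 7 returns to (P).

## 2. Two application examples

**2.1. Low-rank penalties and semidefinite constraints.** Let $f_k(x)$ be the nuclear norm of a matrix that depends affinely on $x$, and let $f_0$ be the indicator function of a nonempty spectrahedron. These functions are semialgebraic and $d=0$, so Theorem 3.3 applies without an exceptional set. The feasible set may be degenerate, and multipliers need not be unique. Sorted $\ell_1$-norms, maximal eigenvalues, and overlapping group penalties may be added.

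**2.2. Learned filters and moving meshes.** Let $f_k=\|G_k(\vartheta)x\|$. If the $G_k$ are nonzero rows depending analytically on filter coefficients, Theorem 3.4 says that smoothing is possible precisely where the matroid of these rows is locally constant.

In the finite element model of viscoplastic flow in [5, section 2.1], let $\vartheta$ collect the node positions. The kernel of $G_k(\vartheta)$ consists of the functions that are constant on the $k$th cell, and it does not depend on $\vartheta$. The rank criterion therefore holds at every nondegenerate mesh.

## 3. Solvability of the lower level and main results

Let $\Theta\subset\Theta_0$ be a box, let $\phi\in C^1(\mathbb R^n\times\Theta)$ be convex in $x$, and let $\beta\ge0$. Replacing $f$ by $f+\beta\phi$ in the lower level gives

$$
u\in A(y,\vartheta)+\partial f(y,\alpha,\vartheta)+\beta\nabla\phi(y,\vartheta).\tag{V}
$$

**Proposition 3.1** (solvability and preservation of structure). *Problem* (V) *has a unique solution $y=S_\beta(u,\alpha,\vartheta)$, and*

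$$
y=S_0\big(u-\beta\nabla\phi(y,\vartheta),\alpha,\vartheta\big),\qquad\|y-S_0(u,\alpha,\vartheta)\|\le\frac\beta\mu\|\nabla\phi(y,\vartheta)\|.\tag{3.1}
$$

*Proof.* The operator in (V) is maximal and strongly monotone. The identity restates (V), and $S_0$ is $1/\mu$-Lipschitz in $u$. ∎

Thus the set of right-hand sides that produce a given $y$ is merely translated.

**Definition 3.2.** Let $R\ge1$ and $Q_R=[-R,R]^n\times[0,R]^m$. We call $\phi$ a *kink-preserving smoothing* for $(R,\Theta)$ if

1. $(u,\alpha,\vartheta,\beta)\mapsto S_\beta(u,\alpha,\vartheta)$ is smooth on $Q_R\times\Theta\times(0,1]$;
2. $\|\nabla\phi\|\le1$ on a ball about the origin that has radius at least $R$ and contains all these solutions.

Below, *subanalytic* means globally subanalytic. This includes all semialgebraic sets and functions.

**Theorem 3.3** (subanalytic data). *Let $f_0,\dots,f_m$ be subanalytic and let $R\ge1$. There is a closed subanalytic set $E\subset\Theta_0$ with $\dim E<d$ such that a kink-preserving smoothing for $(R,\Theta)$ exists for every box $\Theta\subset\Theta_0\setminus E$. If $d=0$, then $E=\emptyset$.*

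**Theorem 3.4** (sums of norms). *Let $f_0=0$ and $f_k=\|G_k(\vartheta)x\|$, where each $G_k$ is real analytic and of constant rank near an interior point $\vartheta_0$ of $\Theta_0$. Write $G_I$ for the matrix with block rows $G_k$, $k\in I$. The following are equivalent.*

1. *Every $G_I$ has constant rank near $\vartheta_0$.*
2. *For some box $\Theta$ with $\vartheta_0$ in its interior, a kink-preserving smoothing for $(R,\Theta)$ exists for every $R\ge1$.*
3. *For some such box, some $\alpha\in(0,\infty)^m$, and some $\phi\in C^1(\mathbb R^n\times\Theta)$ that is convex in $x$, the map $(u,\vartheta)\mapsto S_1(u,\alpha,\vartheta)$ is smooth near every $(u,\vartheta_0)$ with $\|S_1(u,\alpha,\vartheta_0)\|<1$.*

*Remark 3.5.*

1. Condition 1 is an analogue of Janin's constant rank condition [8]. Without it, even first derivatives can fail to exist. Take $A(y)=y$ and
$$f=|x_2-\vartheta x_1|+|x_2+\vartheta x_1|,\qquad \bar x=(1,0),\qquad u=\bar x+\nabla\phi(\bar x,0)+(0,1).$$
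For $\beta=1$ and small $\vartheta$, the subgradient of $f$ in (V) has second component close to one. This forces $y_2=|\vartheta|y_1$, with $y_1\to1$. The power terms of [5] are a particular $\phi$, so the question in [5, Remark 3.4(8)] has a negative answer for unrestricted matrices.
2. Theorem 3.3 fails for general convex functions, even with $C^1$ in place of $C^\infty$. Let $f=\sum2^{-i}|x-q_i|$, where $(q_i)$ is dense in $[0,1]$. Every $q_i$ would be a critical value of $S_\beta$ on a fixed compact interval. By Sard's theorem, these critical values form a compact null set, a contradiction.
3. Analyticity is impossible. For $f=|x|$, the map $S_\beta$ is constant on an interval.

## 4. From resolutions to smooth solution maps

Let $F=(f_1,\dots,f_m)$ be finite, convex in $x$, and continuous near

$$Z=\{\|x\|\le4R_*\}\times\Theta,\qquad R_*\ge1.$$

We write $\xi=(x,\vartheta)$. A *slice* of a set is its section at fixed $\vartheta$. Singular values $\sigma_i$ are ordered decreasingly and eigenvalues $\lambda_i$ increasingly. The letters $c,C$ denote positive constants independent of the point under consideration. A family of smooth germs is *uniformly bounded* if its derivatives of each order $q\ge0$ at the base points are bounded by a constant $C_q$.

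**Definition 4.1** (resolution). Consider closed sets

$$\emptyset=X_{-1}\subset X_0\subset\dots\subset X_n=\mathbb R^{n+d},$$

and put $M_j=X_j\setminus X_{j-1}$ and $\rho_j=\min(1,\operatorname{dist}(\cdot,X_j))$. For each $0\le j<n$, consider finitely many *tubes of level $j$*. A tube is an open set $T$ with smooth maps $\nu:T\to\mathbb R^{n-j}$ and $r:T\to(0,1]$ such that $\|\nu\|<r$. Its *sheet* is $\Sigma=\{\nu=0\}$. These data form a *resolution of $F$ over $Z$* if the following hold on a neighborhood of $Z$.

**(R1)** On a tube of level $j$,
$$\|D^q\nu\|+\|D^qr\|\le C_qr^{1-q}\quad(q\ge1),\qquad\rho_j\le\|\nu\|,\qquad\rho_{j-1}\le Cr.$$
Further, $\sigma_{n-j}(D_x\nu)\ge c$ where $\|\nu\|\le c$, and $r-\|\nu\|\to0$ at $\partial T$.

**(R2)** There is $c_0>0$ such that, for $j<n$, every point with $\rho_j<c_0\rho_{j-1}$ lies in a tube of level $j$ with $\|\nu\|\le C\rho_j$.

**(R3)** Near each $\xi=(x,\vartheta)\in M_l$, the set $M_l$ is a manifold on which $F$ is smooth. It has a chart $\hat\chi(z,\vartheta')=(\chi(z,\vartheta'),\vartheta')$, $z\in\mathbb R^l$, with $\hat\chi(0,\vartheta)=\xi$ and
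$$\sigma_i(D_z\chi(0,\vartheta))\ge c\rho_{i-1}(\xi),\qquad1\le i\le l.$$
Let $\Pi$ be the orthogonal projector onto the tangent space of the slice of $M_l$, and let $\nabla_M$ be the gradient along that slice. The germs $\chi$, $\Pi\circ\hat\chi$, and $(\nabla_MF)\circ\hat\chi$ are uniformly bounded.

**(R4)** Let $\xi\in M_l$ and let $T$ be any tube. If $\xi\in T\setminus\Sigma$, the compositions of $\nu/\|\nu(\xi)\|$, $r/r(\xi)$, $D\nu$, and $Dr$ with $\hat\chi$ are uniformly bounded. Otherwise, a neighborhood of $\xi$ in $M_l$ misses $\{0<\|\nu\|<r/2\}$.

For $p=(u,\alpha,\beta,\vartheta)$, set

$$g_p(x)=\tfrac12\|x-u\|^2+\sum_k\alpha_kf_k(x,\vartheta)+\beta\phi(x,\vartheta),\qquad P(p)=\arg\min g_p.$$

**Theorem 4.2** (smoothness from a resolution). *Suppose that $F$ has a resolution over $Z$. There is $\phi\in C^1(\mathbb R^n\times\Theta)$, convex in $x$ and with $\|\nabla\phi\|\le1$ on $Z$, such that $P$ is smooth on every box $Q\subset\mathbb R^n\times[0,\infty)^m\times(0,1]\times\Theta$ on which $\|P\|\le R_*$.*

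The charts have side lengths at least $c\rho_0,c\rho_1,\dots$. We shall build $\phi$ so that its gradient stretches each of them to nearly unit size.

### 4.1. Construction of the perturbation

For $0<a\le1$ and $\gamma\ge0$, let

$$\ell(a)=1-\log a,\qquad\omega_\gamma(a)=a\,\ell(a)^\gamma.$$

Note that $a\le Cb$ implies $\omega_\gamma(a)\le C'\omega_\gamma(b)$.

**Lemma 4.3.** *Let $H$ be symmetric and positive definite on a space with orthonormal basis $e_1,\dots,e_l$, where $l\le n$. Suppose that $1\ge\delta_1\ge\dots\ge\delta_l>0$ and*
$$\|He_i\|\le C/\delta_i,\qquad\lambda_i(H)\ge c/\omega_\gamma(\delta_i)\qquad\text{for all }i.$$
*Then $\|H^{-1}e_i\|\le C'\omega_{n\gamma}(\delta_i)$.*

*Proof.* The $i$th exterior power of $H^{-1}$ has norm $\prod_{q\le i}\lambda_q(H)^{-1}$. For a unit vector $v$, apply it to $He_1\wedge\dots\wedge He_{i-1}\wedge v$. This gives

$$|\langle H^{-1}v,e_i\rangle|\le\|e_1\wedge\dots\wedge e_{i-1}\wedge H^{-1}v\|\le C'\prod_{q\le i}\omega_\gamma(\delta_q)\prod_{q<i}\delta_q^{-1}\le C'\omega_{n\gamma}(\delta_i).\qquad∎$$

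Set $\gamma_{-1}=0$ and $\gamma_j=n(\gamma_{j-1}+1)$. Fix a smooth function $\eta$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$. For a tube of level $j$, define

$$\phi_T=\|\nu\|\,\ell(\|\nu\|)^{-\gamma_j}\,\eta(\|\nu\|/r)\quad\text{on }T\setminus\Sigma,\qquad\phi_T=0\quad\text{elsewhere}.$$

By (R1), on $T\setminus\Sigma$ we have

$$\|D^q\phi_T\|\le C_q\|\nu\|^{1-q}\ell(\|\nu\|)^{-\gamma_j}.\tag{4.1}$$

A sequence in $\{\|\nu\|\le r/2\}$ can approach $\partial T$ only if $r\to0$, and then its limit lies in $X_{j-1}$. Hence $\phi_T$ is $C^1$ near $Z$ and smooth off $X_j$. By (R4) and the chain rule,

$$\ell(\|\nu(\xi)\|)^{\gamma_j}\,(\nabla\phi_T)\circ\hat\chi\ \text{ is uniformly bounded for }\xi\in T\setminus\Sigma.\tag{4.2}$$

For all other $\xi$, the germ $(\nabla\phi_T)\circ\hat\chi$ vanishes. Where $0<\|\nu\|\le r/4$, direct differentiation gives

$$\nabla^2\phi_T\succeq\frac{D_x\nu^TD_x\nu}{\omega_{\gamma_j+1}(\|\nu\|)}-\frac{C}{r\,\ell(\|\nu\|)^{\gamma_j}}I.\tag{4.3}$$

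**Lemma 4.4** (convexity and curvature). *There are $\varepsilon_j>0$ such that the functions*
$$\Phi_0=\tfrac12\|x\|^2,\qquad\Phi_{j+1}=\Phi_j+\varepsilon_j\sum_{T\text{ of level }j}\phi_T$$
*have the following properties on $Z$. Each $\Phi_{j+1}-\frac12\Phi_j$ is convex in $x$, and off $X_{j-1}$,*
$$\lambda_i(\nabla^2\Phi_j)\ge c/\omega_{\gamma_{j-1}+1}(\rho_{i-1}),\qquad1\le i\le j.\tag{4.4}$$

*Proof.* Suppose that $\Phi_j$ has been constructed. Fix $\xi\in M_n\cap Z$, and let $e_i$ be the left singular vectors of $D_z\chi(0,\vartheta)$. Put

$$H=\nabla^2\Phi_j(\xi),\qquad\delta_i=\rho_{\min(i,j)-1}(\xi).$$

By (4.2) and (R3), $\|He_i\|\le C/\rho_{i-1}$. By (4.1), $\|H\|\le C/\rho_{j-1}$. Lemma 4.3 therefore gives

$$\|H^{-1}e_i\|\le C\omega_{\gamma_j}(\delta_i).$$

*Step 1 (convexity).* Let $N\succeq0$ be the negative part of $\nabla^2\phi_T(\xi)$ for a tube of level $j$ containing $\xi$. From (4.1) and (4.2),

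$$\|Ne_i\|\le\|\nabla^2\phi_T\,e_i\|\le C\ell(\|\nu\|)^{-\gamma_j}\min\big(\|\nu\|^{-1},\rho_{i-1}^{-1}\big)\le C/\omega_{\gamma_j}(\rho_{i-1}).$$

Using (4.3) if $\|\nu\|\le r/4$ and (4.1) otherwise, we also get

$$\|N\|\le C/\omega_{\gamma_j}(r)\le C/\omega_{\gamma_j}(\rho_{j-1}).$$

Thus $\operatorname{tr}(H^{-1}N)\le\sum_i\|H^{-1}e_i\|\|Ne_i\|\le C$, and so $N\preceq CH$. For small $\varepsilon_j$, it follows that

$$\nabla^2\Phi_{j+1}\succeq\tfrac12H+\varepsilon_j\sum_T(\nabla^2\phi_T)_+\quad\text{on }M_n\cap Z.\tag{4.5}$$

Each slice of $X_{n-1}$ is a finite union of manifolds of dimension less than $n$. By Sard's theorem, almost every line meets it in a closed countable set. A $C^1$-function on an interval whose second derivative is nonnegative off such a set is convex. Hence $\Phi_{j+1}-\frac12\Phi_j$ is convex along almost every line, and by continuity along every line.

*Step 2 (eigenvalues).* For $i\le j$, the bound follows from (4.5). Consider $i=j+1$ and a small constant $c'>0$.

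If $\omega_1(\rho_j)\ge c'\rho_{j-1}$, then

$$\lambda_{j+1}(H)\ge c/\omega_{\gamma_{j-1}+1}(\rho_{j-1})\ge c/\omega_{\gamma_j+1}(\rho_j).$$

Otherwise, (R2) supplies a tube with $\|\nu\|\le C\rho_j$ and $\omega_1(\|\nu\|)\le Cc'r$. For small $c'$, the first term in (4.3) dominates the second on the $(n-j)$-dimensional range of $D_x\nu^T$. Hence $\nabla^2\phi_T$ has $n-j$ eigenvalues of size at least $c/\omega_{\gamma_j+1}(\rho_j)$.

In both cases (4.5) gives the claim on $M_n$. It extends to the complement of $X_j$ by continuity. ∎

We now extend $\Phi_n$ to all $x$. Let $\psi$ be smooth and convex with $\psi(a)=|a|$ for $|a|\ge1$, and let $h=K(\|x\|^2-9R_*^2)$. The function $\frac12(\Phi_n+h+\psi(\Phi_n-h))$ is $C^1$ and convex in $x$. For large $K$, it equals $\Phi_n$ where $\|x\|\le2R_*$ and equals $h$ near $\|x\|=4R_*$. Continue it by $h$, and multiply by a constant so that its gradient has norm at most one on $Z$. This defines $\phi$.

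### 4.2. Minimization on a sheet

Fix a box $Q$ as in Theorem 4.2. The map $P$ is continuous on $Q$ by uniqueness of minimizers. Put $\xi(p)=(P(p),\vartheta)$, and abbreviate $\rho_j(\xi(p))$ and $\nu(\xi(p))$ by $\rho_j(p)$ and $\nu(p)$.

We add one formal tube of level $n$, with $T=\Sigma=\mathbb R^{n+d}$, $\nu=0$, and $r=1$. For a tube of level $j$ and a small constant $c_1>0$, let

$$\Omega_T=\{p\in Q:\ \xi(p)\in T,\ \|\nu(p)\|<c_1\rho_{j-1}(p)^6\}.$$

**Lemma 4.5** (smooth approximants). *For $p\in\Omega_T$, the function $g_p$ has a unique minimizer $P_T(p)$ on the slice of $\Sigma$. The map $P_T$ is smooth on $\Omega_T$, and*
$$\|P(p)-P_T(p)\|\le C\|\nu(p)\|^{1/2},\qquad\|D^qP_T(p)\|\le C_q\,\ell(\rho_{j-1}(p))^{C_q}.\tag{4.6}$$
*If moreover $\nu(p)=0$ and $\xi(p)\in T'\setminus\Sigma'$ for a tube $(T',\nu',r')$, then*
$$\big\|D_p[\nu'(P_T(p),\vartheta)]\big\|\le C\omega_{\gamma_n}(\|\nu'(p)\|).\tag{4.7}$$

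*Proof.* Write $y=P(p)$, $\Delta=\rho_{j-1}(p)$, and $\delta=\|\nu(p)\|$.

*Step 1 (localization).* By (R1) and the implicit function theorem, the slice of $\Sigma$ passes within $C\delta$ of $y$. Within distance $c\Delta$ of $y$, it is contained in a graph $t\mapsto\iota(t)$ over a $j$-dimensional ball. This graph lies in the slice, stays within $\Delta/2$ of $y$, and satisfies $\|D^q\iota\|\le C\Delta^{1-q}$ for $1\le q\le3$. It is therefore an open piece of the slice of $M_j$.

Since $g_p$ is locally Lipschitz and strongly convex, minimizers $x=\iota(t_0)$ on the slice exist. All of them satisfy

$$g_p(x)-g_p(y)\le C\delta,\qquad\|x-y\|\le C\sqrt\delta.$$

Put $W=g_p\circ\iota$. By (R3) and (4.2), the composition of

$$\nabla_Mg_p=\Pi(x-u+\beta\nabla\phi)+\sum_k\alpha_k\nabla_Mf_k\tag{4.8}$$

with a chart is uniformly bounded, jointly in $z$ and $p$. At each point of the graph, the inverse of $t\circ\chi(\cdot,\vartheta)$ has first and second derivatives bounded by $C\Delta^{-1}$ and $C\Delta^{-3}$. As $\nabla W=D\iota^T\nabla_Mg_p$, we obtain $\|D^3W\|\le C\Delta^{-3}$.

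*Step 2 (the Hessian).* By Lemma 4.4, $g_p-b\Phi_j$ is convex on $\{\|x\|\le2R_*\}$ for some $b>0$ independent of $p\in Q$. Put

$$B(x')=\Phi_j(x')-\Phi_j(y)-\langle\nabla\Phi_j(y),x'-y\rangle\ge0.$$

Then $w=W-g_p(y)-bB\circ\iota$ satisfies

$$w\ge0,\qquad w(t_0)\le C\delta,\qquad\|D^3w\|\le C\Delta^{-3}.$$

A symmetric second difference with step $c_1^{1/3}\Delta^3$ gives $D^2w(t_0)\succeq-Cc_1^{1/3}I$. With $H=\nabla^2\Phi_j(x)\succeq2^{-n}I$, we also have

$$D^2(B\circ\iota)(t_0)=D\iota^THD\iota+O(\sqrt\delta\,\Delta^{-2}).$$

Hence, for small $c_1$,

$$D^2W(t_0)\succeq\tfrac b2D\iota^THD\iota.\tag{4.9}$$

On the segment between two minimizers, $D^2W$ changes by at most $C\sqrt\delta\Delta^{-3}\le C\sqrt{c_1}$. So $W$ is strictly convex there, and the minimizer is unique. The slices of $\Sigma$ vary continuously near $x$, so uniqueness implies continuity of $P_T$.

*Step 3 (derivatives).* Use the chart at $(x,\vartheta)$, and let $e_i$ be the left singular vectors of $D_z\chi$. Let $\mathcal E(z,p')$ be (4.8) in this chart, projected onto the tangent space at $x$. Locally, $\mathcal E=0$ characterizes the stationary points on the slices.

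At the base point, $D_z\mathcal E=L\,D_z\chi$, where $L$ is the Hessian of $g_p$ along the slice. Uniform boundedness, (4.9), and the min-max principle give

$$\|Le_i\|\le C/\rho_{i-1},\qquad\lambda_i(L)\ge c/\omega_{\gamma_{n-1}+1}(\rho_{i-1}),\qquad1\le i\le j,\tag{4.10}$$

with $\rho_{i-1}$ evaluated at $(x,\vartheta)$. Consequently,

$$|\det D_z\mathcal E|=\prod_{i\le j}\lambda_i(L)\,\sigma_i(D_z\chi)\ge c\,\ell(\Delta)^{-\gamma_n}.$$

All derivatives of $\mathcal E$ are bounded, so $\|(D_z\mathcal E)^{-1}\|\le C\ell(\Delta)^{\gamma_n}$. The implicit function theorem and repeated differentiation of $\mathcal E(z(p),p)=0$ prove (4.6). For $j=0$, we simply have $P_T=\chi$.

If $\nu(p)=0$, then $x=y$. For a unit variation of $p$, we have $D_z\chi\,\dot z=L^{-1}v$ with $\|v\|\le C$. By (R1) and (R4),

$$\|D_x\nu'\,e_i\|\le C\min(1,\|\nu'\|/\rho_{i-1}),\qquad\|D_\vartheta(\nu'\circ\hat\chi)\|\le C\|\nu'\|.$$

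Applying Lemma 4.3 to (4.10), we bound the left-hand side of (4.7) by

$$C\|\nu'\|+C\sum_i\omega_{\gamma_n}(\rho_{i-1})\min(1,\|\nu'\|/\rho_{i-1})\le C\omega_{\gamma_n}(\|\nu'\|).\qquad∎$$

**Lemma 4.6** (solutions leave the sheets slowly). *Let $K\ge1$ and $p,p'\in Q$. If $\xi(\cdot)$ stays in a tube along $[p,p']$, then*
$$\|\nu(p')\|\le C_K\big(\|\nu(p)\|+\|p-p'\|^K\big).\tag{4.11}$$
*Without this hypothesis, we have for every $j$*
$$\rho_j(p')\le C_K\big(\rho_j(p)+\|p-p'\|^K\big).\tag{4.12}$$

*Proof.* Put $h=\|\nu(\cdot)\|^{1/K}$. By (R2), the segment is covered by the finitely many sets

$$I_{\tilde T}=\{\tilde p\in[p,p']\cap\Omega_{\tilde T}:\tilde\nu(\tilde p)=0\},$$

where $\tilde T$ runs through the tubes. On $I_{\tilde T}\cap\{h>0\}$, the function $h$ coincides with $\|\nu(P_{\tilde T},\vartheta)\|^{1/K}$. The latter is smooth near that set, and by (4.7) its derivative is bounded on it. Hence $h([p,p'])$ has measure at most $C_K\|p-p'\|$. Since $h$ is continuous, this image is an interval. This proves (4.11).

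We prove (4.12) by induction, the cases $j=-1$ and $j=n$ being trivial. Let $a=\rho_j(p)+\|p-p'\|^K$. If $\rho_j(p)\ge c_0\rho_{j-1}(p)$, use $\rho_j(p')\le\rho_{j-1}(p')$ and the induction hypothesis.

Otherwise, $\xi(p)$ lies in a tube of level $j$ with $\|\nu\|\le Ca$. By (4.11), such a bound persists along the segment as long as $\xi(\cdot)$ stays in the tube. If it stays until $p'$, then $\rho_j(p')\le Ca$. If it first leaves at $p''$, then (R1) gives $\rho_{j-1}(p'')\le Ca$, and the induction hypothesis applies to $p''$ and $p'$. ∎

*Proof of Theorem 4.2.* Fix an integer $q\ge1$, and put $a_j=2q\cdot7^j$ and $K=a_n$. Let $p_0\in Q$, and let $s>0$ be smaller than a constant independent of $p_0$. Choose the least $j\ge0$ with $\rho_j(p_0)\le s^{a_j}$. It exists because $\rho_n=0$.

We have $\rho_{j-1}(p_0)>s^{a_{j-1}}$. By (4.12),

$$\rho_{j-1}\ge cs^{a_{j-1}}\quad\text{on }Q'=\{p\in Q:\|p-p_0\|\le s\}.$$

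By (R2), or by our convention if $j=n$, the point $\xi(p_0)$ lies in a tube $T$ of level $j$ with $\|\nu\|\le Cs^{a_j}$. By (4.11), such a bound persists along segments in $Q'$ starting at $p_0$. These segments cannot leave the tube, since at a first exit we would have $\rho_{j-1}\le Cs^{a_j}$. As $a_j=7a_{j-1}$, it follows that $Q'\subset\Omega_T$.

Now (4.6) gives

$$\|P-P_T\|\le Cs^q,\qquad\|D^qP_T\|\le Cs^{-1/2}\qquad\text{on }Q'.$$

Thus, on $Q'$, the map $P$ differs by at most $Cs^{q-1/2}$ from a polynomial of degree less than $q$. By Campanato's theorem [4], a continuous function on a box with this property for all centers and all small radii is of class $C^{q-1,1/2}$. The function $\phi$ does not depend on $q$, so $P$ is smooth. ∎

### 4.3. Constraints and nonconservative operators

**Corollary 4.7.** *Given $R$, there are $L$ and $R_*$ with the following property. Put*
$$f_0^L(x,\vartheta)=\inf_{x'}\big(f_0(x',\vartheta)+L\|x-x'\|\big),\qquad\tilde f_0=f_0^L-f_0^L(0,\cdot).$$
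*If $(\tilde f_0,f_1,\dots,f_m)$ is continuous near $Z$ and has a resolution over $Z$, then a kink-preserving smoothing for $(R,\Theta)$ exists.*

*Proof.* Consider any $C^1$-function $\phi$, convex in $x$, with $\|\nabla\phi\|\le1$ on $\{\|x\|\le R_*\}$. All bounds below depend only on $R$ and the data, and $R_*\ge R$ is finally chosen larger than all of them.

Comparing (V) with the point supplied by Assumption 1.1(4) bounds $y=S_\beta(u,\alpha,\vartheta)$. It then bounds the element $v\in\partial f_0(y,\vartheta)$ that occurs in (V). For $L$ large, $\tilde f_0$ is finite, convex, and $L$-Lipschitz in $x$, and $v\in\partial\tilde f_0(y,\vartheta)$. Hence $y$ is the unique solution of

$$y=P\big(y-A(y,\vartheta)+u,(1,\alpha),\beta,\vartheta\big).$$

The first argument lies in the interior of a fixed box. On this box, $P$ is bounded by strong convexity and comparison with $x=0$. With $\phi$ from Theorem 4.2, $P$ is therefore smooth there.

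It remains to apply the implicit function theorem. If $h=D_uP\,(h-D_yA\,h)$, firm nonexpansiveness of $P$ gives

$$\|h\|^2\le\langle h,h-D_yA\,h\rangle\le(1-\mu)\|h\|^2.$$

So $h=0$, and the linearized equation is invertible. ∎

## 5. Resolutions for subanalytic data

Besides the basic properties of subanalytic sets, we use two published results.

*Preparation* [13, 16]. Let finitely many subanalytic functions be given on a subanalytic set in $\mathbb R^K\times\mathbb R$, with coordinates $(x,y)$. The set splits into finitely many subanalytic graphs and bands $\{x\in W',\ \psi_1(x)<y<\psi_2(x)\}$, where infinite $\psi_i$ are allowed. On each band there is a subanalytic $\theta(x)$ such that $g=y-\theta(x)$ has no zeros and each given function has the form

$$c_0(x)|g|^{q_0}\,U\big(c_1(x)|g|^{q_1},\dots,c_e(x)|g|^{q_e}\big).\tag{5.1}$$

Here the $c_i$ are subanalytic and the $q_i$ rational. The argument of $U$ is bounded, and $U$ is analytic and nonzero near the closure of the range of this argument.

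*Regular decomposition* [12], [17, Theorem 2.14]. Up to a set of smaller dimension, a bounded $k$-dimensional subanalytic set is a finite disjoint union of subanalytic pieces of the following form. In suitable orthonormal coordinates, a piece is the graph of a $C^1$-map with bounded derivative over an open subset of $\mathbb R^k$. If $k$ is the ambient dimension, it is a band between two $C^1$-functions with bounded derivatives over an open base.

### 5.1. Regular families

Call a family of germs $(H_a)_{a\in W}$ at the origin *regular* if $W$ splits into finitely many subanalytic pieces $W'$ on which

$$H_a(z)=\Psi(b(a),z),\tag{5.2}$$

where $b$ is bounded and subanalytic and $\Psi$ is analytic near $\overline{b(W')}\times\{0\}$.

Regular families are uniformly bounded. Directly from (5.2), regularity is preserved by

- sums, products, derivatives, and the operation $\int_0^1H_a(\sigma z)\,d\sigma$;
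- multiplication by bounded subanalytic functions of $a$;
- substitution of a regular family that vanishes at the origin;
- composition with a function analytic near the closure of $\{H_a(0)\}$.

**Lemma 5.1** (sections). *Let $W\subset\mathbb R^k\times\mathbb R^N$ be subanalytic, and let $\mathcal F$ be a finite set of subanalytic functions on $W$. There is a closed subanalytic $Y\subset\mathbb R^k$ with $\dim Y<k$ such that the following holds. For $a=(t,w)\in W$ with $\varrho=\min(1,\operatorname{dist}(t,Y))>0$, there is an analytic germ $s_a:(\mathbb R^k,0)\to(W,a)$ with first component $t+\varrho\tau$ and*
$$h\circ s_a=h(a)\,H^h_a\qquad(h\in\mathcal F),$$
*where each family $H^h$ is regular and $H_a^h(0)=1$.*

*Proof.* We may treat finitely many pieces of $W$ separately. We may also enlarge $Y$, which only rescales $\tau$ by a bounded subanalytic factor. If the conclusion holds for $g$ and the $c_i$, then it holds for (5.1).

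*Step 1 (a finite-order estimate).* Differentiating (5.1) in $y$ gives $|\partial_yh|\le C|h|/|g|$, and $|g|$ is at least the distance to the graph of $\theta$. Apply this in each coordinate direction to a subanalytic function $h$ on an open subset of $\mathbb R^k$ and to its derivatives. For any fixed $q$, we obtain a set $Y$ of dimension less than $k$ with

$$|\partial^\kappa h|\le C|h|\varrho^{-|\kappa|},\qquad|\kappa|\le q.\tag{5.3}$$

Compare [15] for the first-order estimate.

*Step 2 ($N=0$).* We argue by induction on $k$, the case $k=0$ being trivial. Prepare in the last variable of $t=(t',t_k)$, and put the boundaries of all pieces into $Y$. By induction, the conclusion holds for $\theta$ and the $c_i$, with a radius $\varrho'(t')$. We arrange that $\varrho\le\varrho'$. It remains to treat $g$. Piecewise, we have

$$\theta(t'+\varrho'\tau')=\theta(t')\Psi(b,\tau').$$

Consider $\Psi(b,\lambda\tau')-\Psi(b,0)$ with the additional parameter $\lambda\in[0,1]$. Locally in $(b,\lambda)$, finitely many of its Taylor coefficients in $\tau'$ generate the ideal of all of them, since rings of analytic germs are Noetherian. Krull's intersection theorem then gives, as in [6],

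$$\Psi(b,\lambda\tau')-\Psi(b,0)=\sum_{1\le|\kappa|\le q}\lambda^{|\kappa|}\partial^\kappa_{\tau'}\Psi(b,0)\,U_\kappa(b,\lambda,\tau')$$

with analytic $U_\kappa$. By compactness, finitely many such representations suffice. Enlarge $Y$ so that (5.3) holds for $g$ and this $q$, and take $\lambda=\varrho/\varrho'$. Then

$$\frac{g(t+\varrho\tau)}{g(t)}=1+\frac{\varrho}{g(t)}\tau_k-\sum_{1\le|\kappa|\le q}\frac{\varrho^{|\kappa|}\partial^\kappa\theta(t')}{g(t)}U_\kappa(b,\lambda,\tau').$$

The coefficients are subanalytic and, by (5.3), bounded. So this family is regular.

*Step 3 (induction on $N$).* Prepare in the last variable. On a graph, use the sections of its base for the restricted functions and for the function defining the graph.

On a band, use the sections of the base for $\theta$, the $c_i$, and the finite $\psi_i$. Lift them by keeping $g$ constant. The lifts are analytic and remain in the band for small $\tau$. Now (5.1) gives the conclusion. ∎

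A *gauge* on an open set $U\subset\mathbb R^k$ is a subanalytic function $r:U\to(0,1]$ that is comparable to $\min(1,\operatorname{dist}(\cdot,\partial U))$ and for which $r(t+r(t)\tau)/r(t)$ is a regular family.

**Lemma 5.2** (sheets). *Let $X$ be compact and subanalytic with $\dim X\le k$, and let $F$ be subanalytic on $X$. Up to a set of dimension less than $k$, $X$ is a finite disjoint union of relatively open subanalytic sets on which $F$ is analytic. In suitable orthonormal coordinates, each is the graph of a map $\zeta$ over an open set $U\subset\mathbb R^k$ with a gauge $r$, and $D\zeta(t+r(t)\tau)$ is regular.*

*Proof.* We first show that every bounded open subanalytic set in $\mathbb R^k$ has a dense open subanalytic subset with a gauge. For $k=0$, take $r=1$. For $k>0$, regular decomposition reduces the claim to a band $\psi_1(t')<t_k<\psi_2(t')$ with bounded $D\psi_i$.

By Lemma 5.1 and induction, a dense open part of the base has a gauge $r'$ for which the families $D\psi_i(t'+r'\tau')$ are regular. Over this part, set

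$$\frac1r=\frac1{r'}+\frac1{t_k-\psi_1}+\frac1{\psi_2-t_k}.$$

Integration shows that $(\psi_i(t'+r\tau')-\psi_i(t'))/r$ is regular. So each of the three denominators, evaluated at $t+r\tau$ and divided by its value at $t$, is regular. The same then holds for $r$.

The function $r$ has bounded gradient and tends to zero at the boundary, so $r\le C\operatorname{dist}(\cdot,\partial U)$. Conversely, each denominator is at least $c\min(1,\operatorname{dist}(\cdot,\partial U))$. Thus $r$ is a gauge.

Now apply regular decomposition to $X$. Remove lower-dimensional sets to make the graphs relatively open. Apply Lemma 5.1 to the components of $F$ and $D\zeta$, remove $Y$, and pass to a dense open subset with a gauge. ∎

### 5.2. Proof of Theorem 3.3

Take $L$ and $R_*$ from Corollary 4.7, and let $F=(\tilde f_0,f_1,\dots,f_m)$. This map is subanalytic. On bounded sets it is bounded and uniformly Lipschitz in $x$.

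Starting from $X_n=\{\|x\|\le5R_*\}\times\Theta_0$, we construct compact subanalytic sets $X_{n-1}\supset\dots\supset X_{-1}$ with $\dim X_j\le j+d$. For the moment, $X_{-1}$ may be nonempty.

We also maintain a finite list of nonvanishing subanalytic vector functions $h$, each with its own domain. Before stage $j$, every $\xi\in M_l$ with $l>j$ carries an analytic germ $\chi_\xi$ with values in $M_l$ and $\chi_\xi(0)=\xi$. It may have more variables than $\dim M_l$. The following properties hold.

**(a)** The family $(\chi_\xi-\xi)/\rho_j(\xi)$ is regular.

**(b)** For each listed $h$, the family $h\circ\chi_\xi/\|h(\xi)\|$, indexed by those $\xi$ in the domain of $h$, is regular. Near such points, $h$ is defined and analytic on $M_l$.

**(c)** $\sigma_{i+d}(D\chi_\xi(0))\ge c\rho_{i-1}(\xi)$ for $\max(j,0)<i\le l$.

For $j=n$ there is nothing to require. Steps 1–3 carry out stage $j$, for $j=n,\dots,0$.

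*Step 1 (new tubes).* Apply Lemma 5.2 to $X_j$ with $k=j+d$. In the coordinates $\xi=(t,w)$ of each resulting sheet $\Sigma$, put

$$\nu=w-\zeta(t),\qquad T=\{t\in U,\ \|\nu\|<r(t)\}.$$

If $j<n$, add $\nu$, $r$, and $(D\nu,Dr)$ to the list, with domain $T\setminus\Sigma$. For every $j$, add $(1,F,\Pi,\nabla_MF)$ with domain $\Sigma$. Here $\Pi$ and $\nabla_M$ refer to the intersection of the tangent space of $\Sigma$ with $\mathbb R^n\times\{0\}$.

The existing germs satisfy (b) for the new functions. Indeed, $\chi_\xi=\xi+\rho_jH_\xi$ with $H$ regular and $H_\xi(0)=0$, and $\rho_j\le\|\nu\|<r$ on $T$. The claims for $r$, $Dr$, and $D\nu$ follow by substitution from Lemma 5.2. For $\nu$, use

$$\frac{\nu\circ\chi_\xi}{\|\nu(\xi)\|}=\frac{\nu(\xi)}{\|\nu(\xi)\|}+\frac{\rho_j(\xi)}{\|\nu(\xi)\|}\int_0^1D\nu\big(\xi+\sigma\rho_j(\xi)H_\xi\big)H_\xi\,d\sigma.$$

To the points of the new sheets, assign constant germs.

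*Step 2 (the next skeleton).* For each new tube, partition $\Sigma$ and the sets $T\cap M_l$, $l>j$, into finitely many subanalytic pieces. We choose them compatible with all listed domains and such that, on each piece,

$$\chi_\xi(z)=\xi+\rho_j(\xi)\Psi(b(\xi),z),\qquad h\circ\chi_\xi(z)=\|h(\xi)\|\Psi_h(b(\xi),z)\tag{5.4}$$

with fixed $b,\Psi,\Psi_h$ as in (5.2).

Apply Lemma 5.1 to each piece, with base variable $t$. As functions, take $\rho_j$, the norms $\|h\|$, and the components of $b$ and $\nu$. Let $Y$ be the union of $\partial U$ and the exceptional sets obtained for this tube. Define $X_{j-1}$ by removing from $X_j$ the part of each sheet that lies over its set $U\setminus Y$. This set is compact and has dimension less than $j+d$.

Following the sheet over a shortest segment from $t$ to $Y$ shows that

$$\rho_{j-1}(\xi)\le\|\nu(\xi)\|+C\operatorname{dist}(t,Y)\qquad(t\in U).\tag{5.5}$$

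In particular, $\rho_{j-1}\le Cr$ on $T$.

Suppose that $\rho_j(\xi)<c_0\rho_{j-1}(\xi)$ with $c_0$ small. A nearest point of $X_j$ then lies on a sheet. Applying (5.5) at that point and using the bound on $D\zeta$, we find that, for this sheet,

$$\xi\in T,\qquad\|\nu(\xi)\|\le C\rho_j(\xi),\qquad\operatorname{dist}(t,Y)\ge c\rho_{j-1}(\xi).\tag{5.6}$$

This proves (R2).

*Step 3 (longer germs).* If $\rho_j(\xi)\ge c_0\rho_{j-1}(\xi)$, keep $\chi_\xi$. Properties (a) and (b) persist with $j-1$ in place of $j$. The new instance of (c), for $j\ge1$, follows from $\sigma_{j+d}\ge\sigma_{j+1+d}\ge c\rho_j$.

Otherwise, take the first tube that satisfies (5.6). Let $s$ be the section through $\xi$ from Step 2, rescaled to have first component $t+\rho_{j-1}(\xi)\tau$. By (5.6), this rescaling preserves regularity. Replace $\chi_\xi$ by

$$\Xi_\xi(z,\tau)=s(\tau)+\rho_j(s(\tau))\,\Psi\big(b(s(\tau)),z\big).\tag{5.7}$$

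The section stays in one piece, so for each small $\tau$ this is the old germ at $s(\tau)$. By the identity theorem, $\Xi_\xi$ maps a neighborhood of the origin into $M_l$, and

$$\frac{h\circ\Xi_\xi}{\|h(\xi)\|}=\frac{\|h(s(\tau))\|}{\|h(\xi)\|}\,\Psi_h\big(b(s(\tau)),z\big).$$

This family is regular, which proves (b). On the new set $M_j$, the sections are local parametrizations, so the same formula shows that the listed functions are analytic there.

The second component of $s$ is $\zeta(t+\rho_{j-1}(\xi)\tau)+\nu(s(\tau))$. Since $\|\nu(\xi)\|\le C\rho_{j-1}(\xi)\le C'r$, the family $(s-\xi)/\rho_{j-1}(\xi)$ is regular. As $\rho_j\le\rho_{j-1}$, so is $(\Xi_\xi-s)/\rho_{j-1}(\xi)$. This proves (a).

Adding columns to a matrix does not decrease its singular values. The $j+d$ new columns contain the block $\rho_{j-1}(\xi)I$. This proves (c) and completes stage $j$.

*Step 4 (the parameters).* After stage $0$, partition every $M_l$ as in (5.4), now with $\rho_{-1}$. Apply Lemma 5.1 with base variable $\vartheta$ to $\rho_{-1}$, the norms $\|h\|$, and the components of $b$ and $x$. Let $E\subset\Theta_0$ consist of the resulting exceptional parameters, the projection of $X_{-1}$, and $\partial\Theta_0$. It is closed and subanalytic, and $\dim E<d$.

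Let $\Theta\subset\Theta_0\setminus E$ be a box. Near $Z$, both $\operatorname{dist}(\vartheta,E)$ and $\rho_{-1}$ are bounded below. Formula (5.7) now gives uniformly bounded germs $\Xi_\xi$ that satisfy (b) and (c), and the $\vartheta$-component of $\Xi_\xi(0,\tau)$ is $\vartheta+\tau$ after rescaling.

Prescribe the value $\vartheta'$ of the $\vartheta$-component of $\Xi_\xi(z,\tau)$, and solve for $\tau=\tau(z,\vartheta')$. The implicit functions are uniformly bounded. Let $\chi(z,\vartheta')$ be the resulting $x$-component.

Restricting a linear map to a subspace of codimension $d$ shifts its singular values by at most $d$ places. Hence

$$\sigma_i(D_z\chi)\ge\sigma_{i+d}(D\Xi_\xi)\ge c\rho_{i-1}(\xi),\qquad1\le i\le l.$$

The slice of $M_l$ has dimension $l$, so restricting $z$ to $(\ker D_z\chi)^\perp$ gives a chart. Property (b) yields the bounds in (R3) and (R4). The map $F$ is continuous along these charts and Lipschitz in $x$, so it is continuous near $Z$.

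*Step 5 (the remaining conditions).* Let $T$ have level $j$, and let $\xi\in M_l$ lie outside $T\setminus\Sigma$. If $l\le j$, a neighborhood of $\xi$ in $M_l$ lies in one piece of stage $l$ and thus misses $T\setminus\Sigma$. If $l>j$, then $\xi$ is outside the closure of $\{\|\nu\|<r/2\}$, which is contained in $T\cup X_{j-1}$. This completes (R4).

In (R1), only the bound on $\sigma_{n-j}(D_x\nu)$ remains. By (R4),

$$\|D_x\nu\,D_\vartheta\chi+D_\vartheta\nu\|\le C\|\nu\|\quad\text{on }T\setminus\Sigma.$$

For unit vectors $e$, it follows that

$$1\le\|D\nu^Te\|\le C\|D_x\nu^Te\|+C\|\nu\|.$$

This gives the bound for small $\|\nu\|>0$, and by continuity on $\Sigma$.

Finally, replace $X_{-1}$ by $\emptyset$ and $X_n$ by $\mathbb R^{n+d}$. Near $Z$, this only changes constants. We have obtained a resolution, and Corollary 4.7 completes the proof. ∎

## 6. The rank criterion for sums of norms

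*Proof of Theorem 3.4.*

*Step 1 (1 implies 2).* Let $\mathcal V$ consist of $\mathbb R^n$, $\{0\}$, and the spaces $\ker G_I(\vartheta)$. Near a small box $\Theta$, their dimensions are constant. So their orthogonal projectors $\Pi_V(\vartheta)$ are smooth, and the inclusions among them do not depend on $\vartheta$. By compactness,

$$\operatorname{dist}(x,V\cap W)\le C\big(\operatorname{dist}(x,V)+\operatorname{dist}(x,W)\big),\qquad V,W\in\mathcal V.\tag{6.1}$$

Over a slightly larger box, let $X_j$ be the union of the sets $\{x\in V(\vartheta)\}$ with $\dim V\le j$. For $V\ne\mathbb R^n$, let $\nu_V$ be the coordinates of $x-\Pi_Vx$ in a smooth orthonormal frame of $V^\perp$. Take $r=1$ and $T=\{\|\nu_V\|<1\}$, of level $\dim V$. Conditions (R1) and (R2) are immediate.

Given $\xi=(x,\vartheta)\in M_l$, let $V_0$ be the smallest member of $\mathcal V$ that contains $x$. It has dimension $l$. As long as $V_i\ne\{0\}$, let $V_{i+1}$ be a member properly contained in $V_i$ that is nearest to $x$. Put $\delta_i=\operatorname{dist}(x,V_{i+1})$.

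Write $x=\sum x_i$ with $x_i\in V_i\cap V_{i+1}^\perp$, so that $\|x_i\|\le\delta_i$. Define

$$\chi(z,\vartheta')=\sum_i\Pi_{V_i}(\vartheta')(x_i+\delta_iz_i),\qquad z_i\in V_i(\vartheta)\cap V_{i+1}(\vartheta)^\perp.$$

If $\dim V_{i+1}<q\le\dim V_i$, then $\sigma_q(D_z\chi)=\delta_i\ge\rho_{q-1}(\xi)$.

Let $W\in\mathcal V$. Terms with $V_i\subset W$ do not contribute to $\nu_W\circ\hat\chi$. The remaining indices form an initial segment. For them, (6.1) gives

$$\delta_i\le\operatorname{dist}(x,V_i\cap W)\le C\big(\delta_{i-1}+\|\nu_W(\xi)\|\big),\qquad\delta_{-1}=0.$$

By induction, $\delta_i\le C\|\nu_W(\xi)\|$. Hence $\nu_W\circ\hat\chi$ is $\|\nu_W(\xi)\|$ times a uniformly bounded germ. This proves (R4).

For $W=\ker G_k$, the vector $G_kx$ is the image of $\nu_W$ under a smooth injective matrix. So either $f_k\circ\hat\chi$ vanishes, or $G_k^TG_kx/\|G_kx\|$ is uniformly bounded in the chart. This proves (R3), and Corollary 4.7 applies. The same argument covers additional terms $\|G_kx\|^{1+\gamma}$ with $\gamma>0$.

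*Step 2 (2 implies 3).* Take $\alpha=(1,\dots,1)$. If $\|y\|<1$ and $\|\nabla\phi(y,\vartheta_0)\|\le1$, then (V) bounds $u$ independently of $\phi$. Choose $R$ larger than this bound.

*Step 3 (3 implies 1: the first nonzero order).* Suppose that 3 holds and 1 fails. By analyticity, there are a set $I$ and a line $\vartheta_0+se$ on which the rank of $G_I$ at small $s\ne0$ exceeds its rank at $s=0$. We write all data as functions of $s$.

Let $V=\ker G_I(0)$. Enlarge $I$ to contain every $k$ with $\ker G_k(0)\supset V$. The rank still jumps. Write $G=G_I$.

For small $s$ and $x\in V$, there is a unique $K(s)x\in x+V^\perp$ with $G(s)K(s)x\perp\operatorname{ran}G(0)$. It is linear in $x$ and analytic in $s$, and $K(0)x=x$. Since the rank jumps,

$$G(s)K(s)=s^qB(s),\qquad q\ge1,\quad B(0)\ne0,$$

with $B$ analytic. Choose $\bar x\in V$ with $\|\bar x\|<1$ such that $b=B(0)\bar x\ne0$ and $G_k(0)\bar x\ne0$ for $k\notin I$. Then

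$$b\notin\operatorname{ran}G(0),\qquad b_k\in\operatorname{ran}G_k(0)\quad(k\in I).\tag{6.2}$$

The second statement holds because $G_k$ has constant rank and $b_k$ is a limit of vectors in $\operatorname{ran}G_k(s)$.

*Step 4 (a limit problem that does not contain $\phi$).* On $V^\perp$, define

$$h(z)=\sum_{k\in I}\alpha_k\|b_k+G_k(0)z\|.$$

The domain of its conjugate $h^*$ is $\{\sum_{k\in I}\alpha_kG_k(0)^T\lambda_k:\|\lambda_k\|\le1\}$. Let $\mathcal U$ be its interior in $V^\perp$, a nonempty convex set.

The map $a=A+\nabla\phi+\sum_{k\notin I}\alpha_k\nabla f_k$ is continuous near $(\bar x,0)$. For $v\in\mathcal U$, put $u=a(\bar x,0)+v$. The solution $y$ of (V) at $s=0$ is then $\bar x$. For $s$ near zero, decompose it as

$$y=K(s)x+w,\qquad x\in V,\quad w\in V^\perp.$$

By condition 3, $x$ and $w$ are smooth in $(v,s)$.

For $s>0$, put $z_s=w/s^q$. Then $G(s)y=s^q(B(s)x+G(s)z_s)$. Projecting (V) onto $V^\perp$ shows that $z_s$ minimizes

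$$z\mapsto\sum_{k\in I}\alpha_k\|(B(s)x)_k+G_k(s)z\|-\langle u-a(y,s),z\rangle.$$

As $s\searrow0$, this function differs from $h-\langle v,\cdot\rangle$ by $o(1)(1+\|z\|)$. The latter grows at least linearly because $v\in\mathcal U$. Hence $z_s$ is bounded, and its limit points lie in $\partial h^*(v)$.

Since $w$ is smooth and $w=O(s^q)$, we get

$$z_s\to z(v):=\frac1{q!}\,\frac{\partial^qw}{\partial s^q}(v,0).$$

Thus $z(\cdot)$ is a smooth selection of $\partial h^*$ on $\mathcal U$. It follows that $h^*$ is differentiable there, with gradient $z(\cdot)$. This gradient is smooth and semialgebraic, hence analytic [2, Proposition 8.1.8].

*Step 5 (contradiction).* Fix $k\in I$. By (6.2), there is a maximal set $I'\subset I$ with $k\in I'$ for which

$$\Lambda=\{z\in V^\perp:\ b_i+G_i(0)z=0\ \text{ for all }i\in I'\}$$

is nonempty. The sum $\tilde h$ of the terms of $h$ with $i\notin I'$ is smooth near $\Lambda$.

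Its Hessian along $\Lambda$ is positive definite. Otherwise there would be $z\in\Lambda$ and a direction $e'\ne0$ parallel to $\Lambda$ such that each $G_i(0)e'$ is a multiple of $b_i+G_i(0)z$. Not all of these vectors vanish, because $e'\in V^\perp$. A further term would then vanish somewhere on $z+\mathbb Re'$, contradicting maximality.

Consequently,

$$(z,\lambda)\mapsto\nabla\tilde h(z)+\sum_{i\in I'}\alpha_iG_i(0)^T\lambda_i\in\partial h(z),\qquad z\in\Lambda,\quad\|\lambda_i\|<1,$$

is a submersion into $V^\perp$. Its image is a nonempty open subset of $\mathcal U$ on which $b_k+G_k(0)z(v)=0$. By analyticity, this identity holds on all of $\mathcal U$. As $k\in I$ was arbitrary, $b\in\operatorname{ran}G(0)$. This contradicts (6.2). ∎

## 7. Consequences for derivative-based algorithms

**Corollary 7.1** (the reduced problem). *Let $\phi$ be a kink-preserving smoothing for $(R,\Theta)$, and let $\emptyset\ne U_{ad}\subset Q_R\times\Theta$. Put $\mathcal J_\beta=J(S_\beta,u,\alpha,\vartheta)$. For $0<\beta\le1$, the following hold.*

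1. *$\mathcal J_\beta$ is smooth on $Q_R\times\Theta$.*
2. *$|\mathcal J_\beta-\mathcal J_0|\le C\beta$ there, with $C$ independent of $\beta$. Every minimizer of $\mathcal J_\beta$ on $U_{ad}$ is $2C\beta$-optimal for* (P).
3. *Let $(u,\alpha,\vartheta)\in Q_R\times\Theta$ and $\mathcal M\subset\mathbb R^n$. If $S_0(u',\alpha,\vartheta)\in\mathcal M$ whenever $\|u'-u\|\le\beta$, then $S_\beta(u,\alpha,\vartheta)\in\mathcal M$.*

*Proof.* Combine Definition 3.2, (3.1), and the local Lipschitz continuity of $J$. ∎

In part 3, $\mathcal M$ may describe a sparsity pattern, a rank, or a face of the feasible set. Gradient, Newton, and higher-order methods thus have classical derivatives at their disposal, also where these patterns change. The same $\phi$ and the same exceptional set serve all right-hand sides in the prescribed range, and hence any number of training samples.

*Remark 7.2.*

1. Under the rank criterion, $\phi$ is explicit up to small constants. On the relevant ball it is a quadratic plus a sum of truncated functions $a\,\ell(a)^{-\gamma_j}$ of the distances $a$ to the spaces in $\mathcal V$. For general subanalytic data, Theorem 3.3 is an existence result, and we give no bound on the cost of computing $\phi$.
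2. The derivative bounds depend on the dimension and on a lower bound for $\beta$. We make no claim about limits of stationary points as $\beta\searrow0$.
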